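# Linear parallel speedup for gradient-free Markov Chain Monte Carlo methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many posterior densities can be evaluated but not differentiated, and are sampled by gradient-free Markov Chain Monte Carlo (MCMC). On a smooth target with dimension $d$ and condition number $\kappa$, standard methods take about $\kappa d$ consecutive steps. Recent work spreads these steps over $K$ workers, but its speedup is linear in $K$ only up to order $\sqrt d$. In this article, we show that linear speedup is possible up to $K=d$. Our sampler reaches total variation error $\delta$ in $\tilde O(\kappa\lceil d/K\rceil)$ rounds of $K$ density evaluations, with polylogarithmic dependence on $1/\delta$. It requires only a bounded Hessian and a log-Sobolev inequality, and its workers may compute from out-of-date states. We also prove that the dependence on $d$ and $K$ is optimal up to logarithms.

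## 1 Introduction

Bayesian models built on simulators, numerical solvers, or legacy code often give access to the posterior density but not to its gradient. Gradient-free MCMC is the standard tool for such models. For smooth strongly log-concave targets, random walk Metropolis [3] and hit-and-run [5] converge in $\tilde O(\kappa d)$ steps.

Each of these steps must wait for the one before it. If evaluations are expensive and $K$ workers are available, we would like to finish $K$ times sooner. Independent chains do not achieve this, because each must converge separately.

Brockwell [8] proposed *prefetching*, which evaluates possible future states in advance and gains a factor of order $\log K$. Angelino et al. [4] refined it by predicting which states will be needed. *Multiproposal* methods [12] instead evaluate $K$ candidates per step, and Pozza and Zanella [17] showed that their gain is at most polylogarithmic for random walk proposals on log-concave targets. The same authors [18] obtained a polynomial but sublinear gain by working in random subspaces. The closest work to ours is by Grazzi and Zanella [13], who simulate random walk Metropolis by Picard iteration and prove linear speedup up to order $\sqrt d$ workers. Their variant for order $d$ workers samples from a perturbed target. This leaves open whether linear speedup can continue past $\sqrt d$ without giving up accuracy.

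One can also build gradients from finite differences, at $d+1$ evaluations each. The high-accuracy samplers of Fan et al. [11] and Altschuler and Chewi [1] then use about $d^{3/2}$ evaluations. So does the parallel sampler of Anari et al. [2] at constant accuracy. Linear speedup by this route would require a number of gradients polylogarithmic in $d$, and we know of no such guarantee for general smooth targets.

In this article, we prove that $\tilde O(\kappa\lceil d/K\rceil)$ rounds suffice for every $K$, and that order $d/K$ rounds are necessary. For well-conditioned targets and $d$ workers, the $\sqrt d$ rounds of [13] become polylogarithmically many. The main observation is that a nearly Gaussian target has almost the same curvature along almost every random line, even if its Hessian is very irregular. Once this one number has been estimated, hit-and-run can be replaced by a smooth recursion that is easy to parallelize, and one Metropolis–Hastings test corrects more than $d$ of its steps at once.

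Our concern is with complexity. We report no experiments, and do not optimize logarithmic factors.

## 2 Parallel gradient-free Markov Chain Monte Carlo

We first fix the class of targets and the cost model. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $C$ is a universal constant that may change from line to line.

**Definition 1.** *Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, with $V\in C^2$ and $\|\nabla^2V\|\le L$. Assume, for some $\kappa\ge1$ and all smooth probability densities $\mu$, the log-Sobolev inequality*
$$\mathrm{KL}(\mu\,\|\,\pi)\le\frac{\kappa}{2L}\,\mathbb E_\mu\Big|\nabla\log\frac{\mu}{\pi}\Big|^2 .$$
*An algorithm is given $L$, $\kappa$, a point $x_{\rm in}$, and a number $\Gamma\ge1+|\nabla V(x_{\rm in})|^2/L$. In one round, it chooses $K$ points and receives the value of $V$ at each.*

The inequality holds whenever $\nabla^2V\succeq(L/\kappa)I$, and also for many targets that are not log-concave [6]. Nothing is assumed about third derivatives.

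### 2.1 Metropolis–Hastings for nearly Gaussian targets

We begin with a special case, to which the general one will be reduced. Below, $\varepsilon_0$ is a sufficiently small universal constant, and $C_0$ is a sufficiently large one chosen after it.

**Definition 2.** *Fix $\lambda\ge C_0\log(2d)$, and set*
$$\varepsilon=\varepsilon_0\lambda^{-5/2},\qquad T=2\lceil20d\lambda\rceil,\qquad h=e^{-10\lambda}.$$
*Call $\nu\propto e^{-U}$ nearly Gaussian if $U\in C^2$, $\|\nabla^2U-I\|\le\varepsilon$ everywhere, and $|\nabla U(0)|\le e^\lambda$. A run from $x_0$ with curvature $\gamma\in[1-\varepsilon,1+\varepsilon]$ is the path*
$$x_t=x_{t-1}+y_tu_t,\qquad y_t=-\frac{u_t\cdot\nabla U(x_{t-1})}{\gamma}+\frac{\xi_t}{\sqrt\gamma},\qquad t=1,\dots,T,\tag{1}$$
*where the $u_t$ are uniform on the unit sphere, the $\xi_t$ are standard normal scalars, and all are independent.*

Hit-and-run would draw $x_t$ from the restriction of $\nu$ to the line through $x_{t-1}$ in direction $u_t$. A run acts as though $U$ had constant second derivative $\gamma$ on that line. It resembles random coordinate Langevin Monte Carlo [10], but has half the noise variance and takes steps of constant size. The appropriate curvature is
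$$\bar\gamma=\frac1d\,\mathbb E_\nu\operatorname{tr}\nabla^2U=1+\frac1d\,\mathbb E_\nu S,\qquad\text{where } S(x)=(\nabla U(x)-x)\cdot\nabla U(x),\tag{2}$$
and the second equality is integration by parts. Unlike the Hessian, $S$ has a controlled Lipschitz constant, so it can be estimated from inaccurate samples.

**Algorithm 3.** *Do the following, computing the full gradients in steps 1 and 2 by forward differences of width $h$.*

1. *Center. From $z=0$, apply $z\leftarrow z-\nabla U(z)$ a total of $\lceil2\lambda\rceil$ times. Move the origin to $z$.*
2. *Calibrate. Set $\gamma=1$. Repeat $\lceil\log_2(2d)\rceil$ times: make a run from $0$, and replace $\gamma$ by the point of $[1-\varepsilon,1+\varepsilon]$ nearest to $1+S(x_T)/d$. Carry out this whole procedure $2\lceil\lambda\rceil+1$ times independently, and fix $\gamma$ to be the median result.*
3. *Sample. Let $z_0$ be the endpoint of a run from $0$. For $k=1,\dots,\lceil\lambda\rceil$, make a run from $x_0=z_{k-1}$ and compute*
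$$w=U(x_0)-U(x_T)+\frac1{2\gamma}\sum_{t=1}^T\Big[\big(\gamma y_t+u_t\cdot\nabla U(x_{t-1})\big)^2-\big(\gamma y_t-u_t\cdot\nabla U(x_t)\big)^2\Big].\tag{3}$$
*Set $z_k=x_T$ with probability $\min\{1,e^w\}$, and $z_k=z_{k-1}$ otherwise. Output the last $z_k$.*

Here $e^w$ is the Metropolis–Hastings ratio between a path and its reversal, as in Nilmeier et al. [16]. Initializing an adjusted chain with an unadjusted one follows [1].

**Theorem 4.** *If $\nu$ is nearly Gaussian, the output of Algorithm 3 is within $Ce^{-\lambda}$ of $\nu$ in total variation.*

*Proof.* Appendix A. The log-likelihood ratio between one step of (1) and one step of hit-and-run is about $\varepsilon/\sqrt d$. These errors add like a martingale, so their sum over a run remains small. ∎

Testing the whole path at once is what makes this chain easy to parallelize. In random walk Metropolis, a slightly wrong guess of the state can reverse an acceptance decision, which displaces all later states. A run contains no such decisions.

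### 2.2 Computing runs on asynchronous workers

We now divide each run into consecutive blocks of $n=\lceil d/25\rceil$ steps, the last possibly shorter. Each block is computed by Picard iteration, as in [2, 13, 19], but the workers need not keep pace with one another.

**Algorithm 5.** *Given the initial point $x_0$ of a block, a server draws all its pairs $(u_t,\xi_t)$ and stores $\hat y_t=\xi_t/\sqrt\gamma$. Workers repeatedly perform jobs. Job $t$ consists of the following.*

1. *Read $\hat y_1,\dots,\hat y_{t-1}$, possibly at different moments, and form $\hat x=x_0+\sum_{s<t}\hat y_su_s$.*
2. *Compute $\hat g=(U(\hat x+hu_t)-U(\hat x))/h$.*
3. *Send $-\hat g/\gamma+\xi_t/\sqrt\gamma$ to the server. The server stores it as $\hat y_t$, unless that entry already comes from a job that started later.*

*An epoch ends once, for every $t$, some job $t$ has both started and finished during it. After $\lceil10\lambda\rceil$ epochs, return the stored increments and discard outstanding jobs.*

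**Theorem 6.** *In Algorithm 3, compute every run by Algorithm 5, and the derivatives in (3) by forward differences of width $h$. Assume that the schedule of reads and writes is independent of the algorithm's random numbers. Then the output is within $Ce^{-\lambda}$ of $\nu$ in total variation, and $C\lambda^4$ epochs are used. Executed synchronously, the procedure takes at most $C\lambda^4\lceil d/K\rceil$ rounds.*

*Proof.* Appendix B. An error in the state affects an increment only through its projection on a fresh random direction. As a result, every epoch halves the largest error. ∎

The proof uses the nested-set argument of Bertsekas [7]. Terenin and Xing [20] apply this type of argument to MCMC by regarding the algorithm as a deterministic iteration on measures. We do the same on a space of adapted random variables.

### 2.3 General targets and optimality

The proximal sampler of Lee et al. [15] turns a general target into a sequence of nearly Gaussian ones.

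**Result 7.** *Let $\pi$ satisfy Definition 1 and let $\eta>0$. Given $X_k$, draw $Y_k\sim N(X_k,\eta I)$, and draw $X_{k+1}$ from the density proportional to $\exp(-V(x)-|x-Y_k|^2/(2\eta))$. The law $\mu_k$ of $X_k$ satisfies*
$$\mathrm{KL}(\mu_k\,\|\,\pi)\le(1+\eta L/\kappa)^{-2k}\,\mathrm{KL}(\mu_0\,\|\,\pi).$$

*Proof.* Chen et al. [9], Theorem 3. ∎

Theorem 6 implements the second draw with $\eta=\varepsilon/L$, a step size that depends on $d$ only through logarithms. This gives our main result.

**Theorem 8.** *In the setting of Definition 1, for every $K\ge1$ and $\delta\in(0,1/2)$, one can sample within total variation distance $\delta$ of $\pi$ in at most*
$$C\,\kappa\,\lceil d/K\rceil\,\log^8(2d\kappa\Gamma/\delta)$$
*rounds.*

*Proof.* Appendix C. ∎

With $d$ workers, the algorithm takes $\tilde O(\kappa)$ rounds and uses as many evaluations as $\tilde O(\kappa)$ finite-difference gradients. If positions are formed by prefix sums, it needs $O(d)$ arithmetic operations per evaluation. The factor $d/K$ cannot be improved, even when the mode is known.

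**Theorem 9.** *There is a universal $c>0$ such that the following holds for all large $d$. Suppose an algorithm samples within total variation distance $1/2$ of every target with $V(x)=x^\top Ax/2$ and $I/2\preceq A\preceq3I/2$. Then in the worst case it uses at least $cd$ evaluations, and hence at least $cd/K$ rounds.*

*Proof.* Appendix D. ∎

For fixed $\kappa\ge3$, Theorems 8 and 9 identify the number of rounds as $\lceil d/K\rceil$, up to logarithms, for every $K$. We do not claim that the dependence on $\kappa$ is optimal. Our asynchronous guarantee also leaves out schedules that depend on the sampled values.

## Appendix A: proof of Theorem 4

**Theorem 4.** *If $\nu$ is nearly Gaussian, the output of Algorithm 3 is within $Ce^{-\lambda}$ of $\nu$ in total variation.*

In Appendices A and B, constants $C$ do not depend on $\varepsilon_0$ or $C_0$. Since $C_0$ is large, each fixed polynomial in $d$, $\lambda$ and $1/\varepsilon$ that arises is at most $e^{\lambda/10}$. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

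We use the following standard facts [6, 14].

- Suppose a density on $\mathbb R^d$ has a potential with Hessian at least $I/2$. Then $\operatorname{Var}F\le2\,\mathbb E|\nabla F|^2$, and the mean squared distance to the mode is at most $2d$. An $\ell$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/(4\ell^2)}$.
- On the unit sphere, an $\ell$-Lipschitz function is within $C\ell\sqrt{r/d}$ of its mean, except with probability $2e^{-r}$.

A forward difference approximates a directional derivative of $U$ to within $h$. Each centering step therefore takes $|\nabla U(z)|$ to at most $\varepsilon|\nabla U(z)|+2h\sqrt d$. After centering, $|\nabla U(0)|\le\varepsilon$. Setting $f(x)=U(x)-|x|^2/2$, we have $S=\nabla f\cdot\nabla U$ and
$$\|\nabla^2f\|\le\varepsilon,\qquad|\nabla f(x)|\le\varepsilon(1+|x|),\qquad|\nabla S(x)|\le C\varepsilon(1+|x|),\qquad\mathbb E_\nu|x|^2\le6d.\tag{4}$$

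**Lemma 10.** *Let $x\sim\nu$, and let $u$ be an independent uniform direction. For all $r\ge1$,*
$$\Pr\Big(|u^\top\nabla^2U(x)u-\bar\gamma|>C\varepsilon\sqrt{r/d}\Big)\le Ce^{-r}.$$
*Moreover, $\mathbb E_\nu|1+S/d-\bar\gamma|\le C\varepsilon/\sqrt d$.*

*Proof.* The second claim follows from (2) and $\operatorname{Var}_\nu S\le2\,\mathbb E_\nu|\nabla S|^2\le C\varepsilon^2d$.

For the first claim, suppose $r\le d$. The ball $B=\{|x|\le5\sqrt d\}$ satisfies $\nu(B^c)\le e^{-d}\le e^{-r}$. We make three comparisons, each failing with probability at most $Ce^{-r}$.

First, $u\mapsto u^\top\nabla^2f(x)u$ is $2\varepsilon$-Lipschitz on the sphere. It is therefore within $C\varepsilon\sqrt{r/d}$ of its mean $\operatorname{tr}\nabla^2f(x)/d$.

Second, for $|s|\le1/(2\varepsilon)$ the map $x\mapsto x+s\nabla f(x)$ is a diffeomorphism. Change variables, and use $\nabla^2U\preceq2I$ and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. This gives
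$$1=\mathbb E_\nu\Big[e^{U(x)-U(x+s\nabla f)}\det(I+s\nabla^2f)\Big]\ge\mathbb E_\nu\exp\Big(s(\operatorname{tr}\nabla^2f-S)-s^2|\nabla f|^2-s^2\varepsilon^2d\Big).$$
On $B$ we have $|\nabla f|^2\le C\varepsilon^2d$. Restrict the expectation to $B$, take $s=\pm\sqrt{r/d}/(2\varepsilon)$, and apply Markov's inequality. We obtain $|\operatorname{tr}\nabla^2f-S|\le C\varepsilon\sqrt{rd}$.

Third, let $S_B$ be $S$ composed with the projection onto $B$. It is $C\varepsilon\sqrt d$-Lipschitz and agrees with $S$ on $B$. Hence $|S-\mathbb E_\nu S_B|\le C\varepsilon\sqrt{rd}$.

Together, these prove the tail bound with $\gamma_0=1+\mathbb E_\nu S_B/d$ in place of $\bar\gamma$. Since $|S_B|\le C\varepsilon d$, we always have $|u^\top\nabla^2Uu-\gamma_0|\le C\varepsilon$, so that bound also holds for $r>d$. The mean of $u^\top\nabla^2Uu$ is $\bar\gamma$. Integrating the tail gives $|\gamma_0-\bar\gamma|\le C\varepsilon/\sqrt d$, and the claim follows. ∎

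For a pair $(x,u)$, write $\psi(y)=U(x+yu)$ and $g=\psi'(0)$. Let $p\propto e^{-\psi}$ be the density of the hit-and-run increment, and let $q$ be the density of $N(-g/\gamma,1/\gamma)$. Let $P$ and $Q$ be the laws of the path $(x_0,u_1,y_1,\dots,u_T,y_T)$ when $x_0\sim\nu$ and the increments follow $p$ and $q$, respectively. Under $P$, every $x_t$ has law $\nu$.

**Lemma 11.** *Suppose $|\gamma-\bar\gamma|\le\varepsilon\sqrt{\lambda/d}$. There is a set of paths $G$ with $P(G),Q(G)\ge1-e^{-2\lambda}$ on which $|\log(dQ/dP)|\le1/50$.*

*Proof.* Put $R=8\sqrt\lambda$ and $J=[-4R,4R]$. Call $(x,u)$ *good* if $|g|\le R$ and
$$\sup_{y\in J}\big|\psi(y)-\psi(0)-gy-\gamma y^2/2\big|\le b,\qquad b=C\varepsilon R^3/\sqrt d.\tag{5}$$
We claim that a pair drawn as in Lemma 10 is good, except with probability $Ce^{-4\lambda}$.

Given $u$ and the line, $g$ is a mean-zero, $2$-Lipschitz function of the position on the line. Thus $\Pr(|g|>R)\le2e^{-R^2/16}=2e^{-4\lambda}$. If $|g|\le R$, the mode of $p$ lies in $[-2R,2R]$. Since $1/2\le\psi''\le2$, we then have $p\ge e^{-36R^2}/4$ on $J$, and both $p$ and $q$ have mass at most $Ce^{-R^2}$ outside $J$.

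If $y\sim p$, then $(x+yu,u)$ has the same law as $(x,u)$. Lemma 10 with $r=40R^2$ shows that $|\psi''(y)-\gamma|>C\varepsilon R/\sqrt d$ with probability at most $Ce^{-40R^2}$. Let $\ell$ be the Lebesgue measure of the set of such $y$ in $J$. The lower bound on $p$ gives
$$\mathbb E\big[\ell\,\mathbf 1\{|g|\le R\}\big]\le Ce^{-4R^2}.$$
Therefore, except with probability $Ce^{-4\lambda}$, both $|g|\le R$ and $\ell\le d^{-1/2}$. Since $|\psi''-\gamma|\le2\varepsilon$ everywhere, in this case $\int_J|\psi''-\gamma|\le C\varepsilon R^2/\sqrt d$. Taylor's formula gives (5), proving the claim.

We next truncate the increments. At good pairs, let $\tilde p,\tilde q$ be $p,q$ conditioned on $J$. At other pairs, let $\tilde p=\tilde q=p$. Let $\tilde P,\tilde Q$ be the resulting path laws. By (5), $|\log(\tilde q/\tilde p)|\le2b$ on the common support, so
$$\mathrm{KL}(\tilde p\,\|\,\tilde q)+\mathrm{KL}(\tilde q\,\|\,\tilde p)\le2b(e^{2b}-1)\le8b^2 .$$
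Under either path law, $\log(d\tilde Q/d\tilde P)$ is thus a sum of $T$ terms bounded by $2b$, with conditional means at most $8b^2$ in absolute value. By Azuma's inequality, except with probability $e^{-3\lambda}$,
$$|\log(d\tilde Q/d\tilde P)|\le Cb\sqrt{T\lambda}+8Tb^2\le C\varepsilon_0\le1/100 .$$

Let $A_1$ be the event that the left side is at most $1/100$. Let $A_2$ be the event that all pairs $(x_{t-1},u_t)$ are good and all $y_t$ lie in $J$. By stationarity, $P(A_2^c)\le CTe^{-4\lambda}\le e^{-3\lambda}$. On $A_2$,
$$(1-e^{-3\lambda})\tilde P\le P\le\tilde P,\qquad(1-e^{-3\lambda})\tilde Q\le Q\le\tilde Q.\tag{6}$$
In particular, $\tilde P(A_2^c)\le e^{-3\lambda}$. For $G=A_1\cap A_2$, we obtain
$$\tilde P(G^c)\le2e^{-3\lambda},\qquad\tilde Q(G^c)\le\tilde Q(A_1^c)+2\tilde P(A_2^c)\le3e^{-3\lambda}.$$
The lemma now follows from (6). ∎

**Lemma 12.** *Runs have the following properties.*

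*(a) $\mathbb E|x_t|^2\le e^{-t/(2d)}\,\mathbb E|x_0|^2+6d$.*

*(b) Let two runs share their $(u_t,\xi_t)$, with curvatures $\gamma,\gamma'$ and initial points $x_0=0$, $x_0'\sim\nu$. Then $\|x_T-x_T'\|_2\le1+C\sqrt d\,|\gamma-\gamma'|$.*

*(c) For fixed $\gamma$, the law $Q_x$ of the endpoint of a run from $x$ satisfies $\|Q_x-Q_{x'}\|_{\rm TV}\le e^{-2\lambda}(1+|x-x'|)$.*

*Proof.* The map $m_\gamma(x)=x-\nabla U(x)/\gamma$ is $3\varepsilon$-Lipschitz, and $|m_\gamma(0)|\le2\varepsilon$. One step of (1) has the orthogonal decomposition
$$x_+=(I-uu^\top)x+\big(u\cdot m_\gamma(x)+\xi/\sqrt\gamma\big)u .$$
Hence
$$\mathbb E|x_+|^2=\Big(1-\frac1d\Big)|x|^2+\frac{|m_\gamma(x)|^2}d+\frac1\gamma\le\Big(1-\frac1{2d}\Big)|x|^2+3,$$
which gives (a). For two coupled steps, the same decomposition gives
$$\begin{aligned}\mathbb E|x_+-x_+'|^2&=\Big(1-\frac1d\Big)|x-x'|^2+\frac{|m_\gamma(x)-m_{\gamma'}(x')|^2}{d}+\Big(\frac1{\sqrt\gamma}-\frac1{\sqrt{\gamma'}}\Big)^2\\&\le\Big(1-\frac1{2d}\Big)|x-x'|^2+C(\gamma-\gamma')^2\Big(1+\frac{|x'|^2}d\Big).\end{aligned}\tag{7}$$
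Iterating and using (a) gives (b).

For (c), share the random numbers during the first $T/2$ steps. By (7), the difference $D=x'_{T/2}-x_{T/2}$ satisfies $\mathbb E|D|\le e^{-5\lambda}|x-x'|$.

Condition on both midpoints and on the remaining directions, and let $\Sigma=\sum_{t>T/2}u_tu_t^\top$. We use the matrix Chernoff bound [21]: if independent matrices between $0$ and $I$ have a sum with mean $mI$, that sum is at least $mI/2$ except with probability $de^{-m/8}$. Here $m\ge20\lambda$, so $\Sigma\succeq I$ except with probability $de^{-5\lambda/2}$.

When $\Sigma\succeq I$, the numbers $a_t=u_t^\top\Sigma^{-1}D$ satisfy $|a_t|\le|D|$ and $\sum_{t>T/2}a_tu_t=D$. The increments $y_t'+a_t$, applied from $x_{T/2}$, therefore end at $x_T'$. Given their past, these increments are Gaussian with variance $1/\gamma$. Their means differ from those prescribed by (1) by at most
$$|a_t|+2\Big|D-\sum_{T/2<s<t}a_su_s\Big|\le CT|D|.$$
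The chain rule for KL divergence and Pinsker's inequality bound the conditional total variation distance between endpoints by $CT^2|D|$. Averaging proves (c). ∎

*Proof of Theorem 4.* We first analyze calibration. Let $\hat\gamma(x)$ be $1+S(x)/d$ clipped to $[1-\varepsilon,1+\varepsilon]$, an interval that contains $\bar\gamma$. Couple a run from $0$ with curvature $\gamma$ to a run from $x_0'\sim\nu$ with curvature $\bar\gamma$. By Lemmas 10 and 11,
$$\mathbb E|\hat\gamma(x_T')-\bar\gamma|\le2\,\mathbb E_\nu|\hat\gamma-\bar\gamma|+2\varepsilon e^{-2\lambda}\le C\varepsilon/\sqrt d .$$
By (4), Cauchy–Schwarz, and Lemma 12,
$$\mathbb E|\hat\gamma(x_T)-\hat\gamma(x_T')|\le\frac{C\varepsilon}{d}\big(1+\|x_T\|_2+\|x_T'\|_2\big)\|x_T-x_T'\|_2\le\frac{C\varepsilon}{\sqrt d}+C\varepsilon|\gamma-\bar\gamma| .$$
Finite differences add an error of at most $Ch(1+|x_T|)$, whose mean is below $\varepsilon/\sqrt d$. Since $C\varepsilon\le1/2$, each repetition halves $\mathbb E|\gamma-\bar\gamma|$ and adds at most $C\varepsilon/\sqrt d$. After $\lceil\log_2(2d)\rceil$ repetitions, the expected error is at most $C\varepsilon/\sqrt d$.

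By Markov's inequality, each calibration meets the hypothesis of Lemma 11 with probability at least $1-C/\sqrt\lambda\ge0.99$. Their median fails to meet it with probability at most $e^{-\lambda}$. From now on, fix a $\gamma$ that meets it.

Let $\vartheta$ reverse a path: it starts at $x_T$, reverses the order of the steps, and negates the increments. This involution preserves the product of Lebesgue and spherical measures. It also preserves $P$, since
$$\nu(x)\,p(y\mid x,u)=\nu(x+yu)\,p(-y\mid x+yu,u).$$
Write $Q^\dagger$ for the image of $Q$ under $\vartheta$. Expanding the Gaussian densities shows that $e^w=dQ^\dagger/dQ$. Hence the kernel $M$ of step 3 is reversible with respect to $\nu$. The measure $\nu(dx)M(x,dx')$ dominates the marginal of $\min\{Q,Q^\dagger\}$ on the two endpoints.

Let $\mu=\int Q_x\,\nu(dx)$. We have three estimates.

- By Lemma 11, $Q^\dagger\ge e^{-1/25}Q$ on $G\cap\vartheta G$. The complement of this set has $Q$-probability at most $Q(G^c)+2P(G^c)\le3e^{-2\lambda}$.
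- By Lemma 12(c) and (4), the law of $(x_0,x_T)$ under $Q$ is within $e^{-\lambda}$ of $\nu\otimes\mu$.
- By Lemma 11, $\mu\ge e^{-1/50}\nu$ up to a measure of mass $e^{-2\lambda}$.

Combining them, we may write
$$\nu(dx)M(x,dx')=0.9\,\nu(dx)\nu(dx')+E^+(dx,dx')-E^-(dx,dx'),\tag{8}$$
where $E^\pm$ are nonnegative and $E^-$ has mass at most $Ce^{-\lambda}$. The first marginal of $E^+$ equals $0.1\nu$ plus the first marginal of $E^-$.

Let $\rho\le2$ be a probability density with respect to $\nu$. Multiply (8) by $\rho(x)-1$ and integrate over $x$. The product term vanishes, and $|\rho-1|\le1$, so
$$\|(\rho\nu)M-\nu\|_{\rm TV}\le0.1\,\|\rho\nu-\nu\|_{\rm TV}+Ce^{-\lambda}.$$
Since $M$ preserves $\nu$, the new density is again at most $2$. After $\lceil\lambda\rceil$ steps, the distance is at most $Ce^{-\lambda}$.

Finally, the law $Q_0$ of $z_0$ is within $e^{-\lambda}$ of $\mu$ by Lemma 12(c). In turn, $\mu$ is within $e^{-2\lambda}$ of the law of $x_T$ under $Q(\cdot\mid G)$, whose density with respect to $\nu$ is at most $2$. Applying $M$ cannot increase these two distances, which proves the theorem. ∎

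## Appendix B: proof of Theorem 6

*Proof.* Fix the schedule, $\gamma$, and the initial point $x_0$ of a block. Let $x_t,y_t$ be the exact values from (1), and let $\mathcal F_t$ be generated by the first $t$ pairs $(u_s,\xi_s)$. Call a value of entry $t$ *$r$-accurate* if it has the form
$$y_t+u_t\cdot v_t+e_t,$$
where $v_t$ is $\mathcal F_{t-1}$-measurable with $\|v_t\|_2\le r$, and $e_t$ is $\mathcal F_t$-measurable with $|e_t|\le h$. The initial entries have this form with $v_t=\nabla U(x_{t-1})/\gamma$. By Lemma 12(a), they are $r_*$-accurate for $r_*=C(|x_0|+\sqrt d)$.

Suppose that job $t$ reads only $r$-accurate values. Then
$$\hat x-x_{t-1}=\frac1d\sum_{s<t}v_s+\sum_{s<t}\Big(u_su_s^\top-\frac Id\Big)v_s+\sum_{s<t}e_su_s .$$
The middle sum consists of martingale differences, each with second moment at most $r^2/d$. Since $t-1\le d/25$,
$$\|\hat x-x_{t-1}\|_2\le\Big(\frac1{25}+\frac15\Big)r+nh\le\frac r4+nh.\tag{9}$$
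The job's result has the required form with $v_t=(\nabla U(x_{t-1})-\nabla U(\hat x))/\gamma$, which is $\mathcal F_{t-1}$-measurable. As $\nabla U/\gamma$ is $2$-Lipschitz, the result is $(r/2+2nh)$-accurate.

Set $r_k=2^{-k}r_*+4nh$, so that $r_k/2+2nh=r_{k+1}\le r_k$. We claim that all stored values are $r_k$-accurate from the end of epoch $k$ onward. For $k=0$, this follows by induction over the writes. Assume it holds for $k$. Every job that starts after epoch $k$ returns an $r_{k+1}$-accurate value. By the end of epoch $k+1$, each entry holds the result of such a job, and older jobs can no longer overwrite it. This proves the claim.

Let $k=\lceil10\lambda\rceil$, and let $\hat y_t,\hat x_t$ be the returned increments and the path they define. Since the schedule is fixed, $\hat y_t-\xi_t/\sqrt\gamma$ is determined by $\mathcal F_{t-1}$ and $u_t$. Given these, $\hat y_t$ is Gaussian with variance $1/\gamma$. Its mean differs from the mean that (1) prescribes at $\hat x_{t-1}$ by
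$$D_t=\hat y_t-y_t+u_t\cdot\big(\nabla U(\hat x_{t-1})-\nabla U(x_{t-1})\big)/\gamma .$$
By (9), $\|D_t\|_2\le3r_k$. The chain rule and convexity bound the KL divergence of the returned block from an exact block by $\frac\gamma2\sum_t\mathbb ED_t^2$. By Pinsker's inequality, their total variation distance is at most
$$3\sqrt n\,r_k\le e^{-5\lambda}(1+|x_0|).\tag{10}$$

Now couple the implementation with Algorithm 3 until they first differ. In Algorithm 3, Lemma 12(a) gives
$$\mathbb E|z_j|^2\le(1+e^{-20\lambda})\,\mathbb E|z_{j-1}|^2+6d,$$
so every point of every run has second moment at most $Cd\lambda$. There are at most $C\lambda^2$ runs, each with at most $C\lambda$ blocks. By (10), the probability that the first difference occurs in a block is at most $e^{-\lambda}$.

Forward differences change (3) by at most
$$Ch\sum_t\big(|y_t|+|\nabla U(x_{t-1})|+|\nabla U(x_t)|+h\big),$$
which has mean at most $e^{-9\lambda}$. The function $w\mapsto\min\{1,e^w\}$ is $1$-Lipschitz. Hence the probability that the first difference occurs in an acceptance test is also at most $e^{-\lambda}$. Theorem 4 gives the stated accuracy.

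There are at most $C\lambda^3$ blocks, and so at most $C\lambda^4$ epochs. A synchronous epoch consists of $2n$ evaluations that can be made simultaneously, and takes at most $C\lceil d/K\rceil$ rounds. The remaining work is at most $C\lambda^2$ gradients and $C\lambda$ acceptance ratios, which take $C\lambda^2\lceil d/K\rceil$ rounds in total. ∎

## Appendix C: proof of Theorem 8

*Proof.* Rescale so that $L=1$. Take $\lambda=C_1\log(2d\kappa\Gamma/\delta)$ for a sufficiently large universal $C_1$. Consider the chain of Result 7 with $\eta=\varepsilon$ and $\mu_0=N(x_{\rm in},I)$, for $m=\lceil\kappa\lambda/\varepsilon\rceil$ iterations. By the log-Sobolev inequality,
$$H:=\mathrm{KL}(\mu_0\,\|\,\pi)\le\frac\kappa2\,\mathbb E_{\mu_0}|\nabla V(x)-(x-x_{\rm in})|^2\le\kappa(\Gamma+4d).$$
Result 7 and Pinsker's inequality give $\|\mu_m-\pi\|_{\rm TV}\le\sqrt H\,e^{-\lambda/2}$.

After the substitution $x=Y_k+\sqrt\varepsilon\,z$, the conditional law of $X_{k+1}$ has potential
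$$U(z)=|z|^2/2+V(Y_k+\sqrt\varepsilon\,z).$$
This satisfies $\|\nabla^2U-I\|\le\varepsilon$ and $|\nabla U(0)|\le|\nabla V(Y_k)|$. One evaluation of $U$ costs one evaluation of $V$.

It remains to control $\nabla V(Y_k)$. Integration by parts gives $\mathbb E_\pi|\nabla V|^2\le d$. The log-Sobolev inequality implies the transport inequality $W_2^2(\mu,\pi)\le2\kappa\,\mathrm{KL}(\mu\,\|\,\pi)$ [6], so $W_2^2(\mu_k,\pi)\le2\kappa H$. Since $\nabla V$ is $1$-Lipschitz,
$$\mathbb E|\nabla V(Y_k)|\le2\sqrt d+\sqrt{2\kappa H}.$$
By Markov's inequality, the conditional law is nearly Gaussian except with probability $(2\sqrt d+\sqrt{2\kappa H})e^{-\lambda}$.

Replace each conditional draw by the procedure of Theorem 6, and couple with the exact chain until the first difference. The total error is at most
$$\sqrt H\,e^{-\lambda/2}+m\big(C+2\sqrt d+\sqrt{2\kappa H}\big)e^{-\lambda}\le\delta .$$
The number of rounds is at most $Cm\lambda^4\lceil d/K\rceil\le C\kappa\lambda^{15/2}\lceil d/K\rceil$. ∎

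## Appendix D: proof of Theorem 9

*Proof.* Let $W$ be the symmetric Gaussian matrix for which $\operatorname{tr}(WB)\sim N(0,\|B\|_F^2/d)$ for every symmetric $B$, and put $A=I+W/4$. By the standard norm bound for Gaussian matrices [14] and Chebyshev's inequality, with probability $1-o(1)$,
$$\|W\|\le2,\qquad\|W\|_F^2\ge d/3,\qquad|\operatorname{tr}W|\le d/100 .$$
On this event $I/2\preceq A\preceq3I/2$, and $X\sim N(0,A^{-1})$ satisfies
$$\mathbb E\,X^\top WX=\operatorname{tr}W-\tfrac14\operatorname{tr}(W^2A^{-1})\le\frac d{100}-\frac d{18}\le-\frac d{22},\qquad\mathbb E|X|^2\le2d .$$
Both quadratic forms have variance $O(d)$. Hence $X^\top WX/|X|^2\le-1/50$ with probability $1-o(1)$.

Suppose the algorithm uses at most $N$ evaluations on the stated class. Run it on this random $A$, stopping it after $N$ evaluations if necessary, and call its output $\hat X$. Define $Z=\hat X^\top W\hat X/|\hat X|^2$, with $Z=0$ if $\hat X=0$. Its accuracy implies
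$$\Pr(Z\le-1/50)\ge1/2-o(1).\tag{11}$$

Now fix the algorithm's internal randomness. An evaluation at $x$ reveals only $\operatorname{tr}(Wxx^\top)$. Treat $\hat X$ as one further query, and orthonormalize the queried matrices $xx^\top$ in order, under the trace inner product. Whenever a query adds nothing to the span, insert another orthonormal symmetric matrix by a fixed rule. We may assume $N<d$, so this is always possible.

This produces $B_1,\dots,B_{N+1}$, each determined by the preceding coordinates $\operatorname{tr}(WB_i)$. By rotational invariance of the Gaussian law, each new coordinate is $N(0,1/d)$ given the preceding ones. For $\hat X\neq0$, the matrix $\hat X\hat X^\top/|\hat X|^2$ has unit Frobenius norm and lies in the span of the $B_i$. Therefore
$$\mathbb EZ^2\le\mathbb E\sum_{i=1}^{N+1}\big(\operatorname{tr}(WB_i)\big)^2=\frac{N+1}d .$$
Comparing with (11) gives $N+1\ge(1/5000-o(1))\,d$. ∎
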